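\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{The bootstrap test for a high-dimensional mean:\\
a proof by reduction to dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the observations be the first $d_n$ coordinates of i.i.d.\ centered, square-integrable random variables in $l^2$, where $d_n\to\infty$ at any speed. Ferger showed that Efron's bootstrap is almost surely consistent for $V_n=n\|\overline X_n\|^2$. We give a short proof of this theorem under the same assumptions. A single Gaussian linear form turns the data into real i.i.d.\ variables whose conditional variance is exactly the limit variable $\sum_k\lambda_kN_k^2$. Averaging their bootstrap characteristic function over the form gives the Laplace transform of the squared norm. No central limit theorem in $\R^d$ or $l^2$, no Gaussian measure on $l^2$ and no Lindeberg condition is needed.
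\end{abstract}

\section{Introduction}

When the dimension exceeds the sample size, the sample covariance matrix cannot be inverted. Following Bai and Saranadasa \cite{Bai} and Chen and Qin \cite{ChenQin}, tests for a mean vector are then often built from a squared Euclidean norm. Ferger \cite{Ferger} studies the one-sample statistic
$$
 V_n=n\|\overline X_n\|^2
$$
for data consisting of the first $d_n$ coordinates of i.i.d.\ random variables in $l^2$. His main result (Theorem 5 there) assumes only mean zero, a finite second moment and $d_n\to\infty$. It says that, almost surely, the bootstrap distribution function converges uniformly to that of $V_\infty=\sum_k\lambda_kN_k^2$. The $\lambda_k$ are the eigenvalues of the covariance operator, and the $N_k$ are independent standard normal variables.

The proofs known to us first establish a Gaussian limit for the bootstrap sum as a vector, and then pass to its norm. Ferger proves a Central Limit Theorem (CLT) for arrays in $l^2$ from the multivariate Lindeberg--Feller theorem and an approximation theorem for weak convergence. He then verifies its hypotheses along almost every sample. One can instead quote the bootstrap CLT of Gin\'e and Zinn \cite{GineZinn}, but that leaves the work to a deeper theorem. A shorter direct route is the Mallows-metric argument of Bickel and Freedman \cite{BickelFreedman}, which we compare with ours after Theorem \ref{main}. Dependent data in Hilbert spaces are treated by Politis and Romano \cite{PolitisRomano} and Dehling et al.\ \cite{Dehling}. Chakraborty and Das \cite{ChakrabortyDas} obtain rates under fourth-moment and spectral assumptions.

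Our proof does not pass through a limit theorem for vectors. It rests on the identity
\begin{equation}\label{identity}
 \exp\Big(-\frac{t^2}{2}\|x\|^2\Big)=\E\Big[\exp\Big(it\sum_k\langle x,e_k\rangle N_k\Big)\Big],
\end{equation}
where $(e_k)$ is an orthonormal basis. This identity is classical. It underlies the work of Schoenberg \cite{Schoenberg} and the usual proofs of Sazonov's theorem \cite{Sazonov}, and physicists call it the Hubbard--Stratonovich transformation. The related link between random projections and the law of the squared norm appears in D\"umbgen and Zerial \cite{Duembgen}. What we contribute is its use for the bootstrap. With the $N_k$ held fixed, the linear form in (\ref{identity}) maps the data to real i.i.d.\ variables with variance $V_\infty$. The theorem then follows from its one-dimensional case by Fubini's theorem and bounded convergence.

Lemma \ref{scalar} settles the one-dimensional case by a Taylor expansion, and Lemma \ref{form} constructs the linear form. These two lemmas give Ferger's theorem (Theorem \ref{main}). The same device yields the limit law of $V_n$ itself (Proposition \ref{null}), so we also recover the validity of the bootstrap (Corollary \ref{valid}) and the level of the test (Proposition \ref{level}).

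\section{The bootstrap when $d$ equals one}

For $n\in\N$ let $I_{n1},\ldots,I_{nn}$ be the resampling indices. They are independent, uniform on $\{1,\ldots,n\}$ and defined on a probability space $(\Omega^*,\mathcal A^*,\PP^*)$. Put
$$
 w_{nj}:=n^{-1/2}\big(\#\{k: I_{nk}=j\}-1\big),\qquad 1\le j\le n.
$$
If $y_1,\ldots,y_n$ are elements of a real vector space with arithmetic mean $\overline y_n$, their centered bootstrap sum is
\begin{equation}\label{weights}
 n^{-1/2}\sum_{k=1}^n(y_{I_{nk}}-\overline y_n)=\sum_{j=1}^n w_{nj}y_j .
\end{equation}
The summands on the left are i.i.d.\ and centered under $\PP^*$. For real $y_j$ we therefore have
\begin{equation}\label{variance}
 \E^*\Big[\Big(\sum_{j=1}^n w_{nj}y_j\Big)^2\Big]
 =s_n^2:=\frac1n\sum_{j=1}^n(y_j-\overline y_n)^2\le\frac1n\sum_{j=1}^n y_j^2 .
\end{equation}

The following lemma is the scalar bootstrap CLT of Bickel and Freedman \cite{BickelFreedman} and Singh \cite{Singh}, stated for a fixed sequence of numbers. We include the standard argument with characteristic functions.

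\begin{lemma}\label{scalar}
Let $y_1,y_2,\ldots$ be real numbers with $\overline y_n\to0$ and $q_n:=n^{-1}\sum_{j=1}^ny_j^2\to v<\infty$. Then
$$
 \E^*\Big[\exp\Big(it\sum_{j=1}^nw_{nj}y_j\Big)\Big]\to e^{-t^2v/2}\qquad\text{for all }t\in\R .
$$
\end{lemma}

\begin{proof}
We have $s_n^2=q_n-\overline y_n^{\,2}\to v$ and $y_n^2/n=q_n-\frac{n-1}{n}q_{n-1}\to0$. Thus $y_n=o(\sqrt n)$, and hence $\delta_n:=n^{-1/2}\max_{j\le n}|y_j-\overline y_n|\to0$. Apply $|e^{ix}-1-ix+x^2/2|\le|x|^3$ to the numbers $x_j=t(y_j-\overline y_n)/\sqrt n$, whose sum is zero. This gives
$$
 \varphi_n:=\frac1n\sum_{j=1}^ne^{ix_j}=1-\frac{t^2s_n^2/2+r_n}{n},
 \qquad |r_n|\le|t|^3\delta_ns_n^2\to0 .
$$
By (\ref{weights}) the expectation in question equals $\varphi_n^n$, which tends to $e^{-t^2v/2}$.
\end{proof}

\section{The case $d$ tends to infinity}

From now on $Z_1,Z_2,\ldots$ are i.i.d.\ random variables in $l^2$, defined on $(\Omega,\mathcal A,\PP)$, with
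\begin{equation}\label{assumption}
 \E[Z_1]=0\qquad\text{and}\qquad\E[\|Z_1\|^2]<\infty .
\end{equation}
We write $x^{(k)}$ for the $k$-th coordinate of $x\in l^2$. The observations are $X_{nj}=(Z_j^{(1)},\ldots,Z_j^{(d_n)})$, $1\le j\le n$, and $\overline X_n$ is their mean. The test statistic is $V_n=n\|\overline X_n\|_{d_n}^2$, with $\|\cdot\|_d$ the Euclidean norm of $\R^d$. We denote the part of $\|x\|^2$ lost by truncation at $m$ by
$$
 \tau_m(x):=\sum_{k>m}(x^{(k)})^2 .
$$
By dominated convergence, $\E[\tau_m(Z_1)]\to0$ as $m\to\infty$.

The covariance operator $\Gamma$ of $Z_1$ is positive and has finite trace. So $l^2$ has an orthonormal basis $(e_k)$ of eigenvectors of $\Gamma$, and the eigenvalues $\lambda_k\ge0$ satisfy
\begin{equation}\label{orthogonal}
 \E[\langle Z_1,e_k\rangle\langle Z_1,e_l\rangle]=\lambda_k1_{\{k=l\}},\qquad
 \sum_k\lambda_k=\E[\|Z_1\|^2]<\infty .
\end{equation}
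Let $N_1,N_2,\ldots$ be independent standard normal variables on a third probability space $(\Omega',\mathcal A',\PP')$, and define
\begin{equation}\label{defY}
 V_\infty(\omega'):=\sum_{k=1}^\infty\lambda_kN_k(\omega')^2,\qquad
 Y_j(\omega,\omega'):=\sum_{k=1}^\infty\langle Z_j(\omega),e_k\rangle N_k(\omega').
\end{equation}
We set $Y_j:=0$ where its series diverges, so that $Y_j$ is measurable on $\Omega\times\Omega'$. The variable $V_\infty$ has finite mean and is therefore finite $\PP'$-almost surely (a.s.). Let $F_\infty$ be its distribution function.

The idea of the proof is to look at the $Y_j$ once with $\omega$ fixed and once with $\omega'$ fixed.

\begin{lemma}\label{form}
\begin{itemize}
\item[(a)] For every $\omega\in\Omega$ and all real numbers $t,a_1,\ldots,a_n$,
$$
 \exp\Big(-\frac{t^2}{2}\Big\|\sum_{j=1}^na_jZ_j(\omega)\Big\|^2\Big)
 =\E'\Big[\exp\Big(it\sum_{j=1}^na_jY_j(\omega,\cdot)\Big)\Big].
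$$
\item[(b)] For $\PP'$-almost all $\omega'$, the real variables $Y_j(\cdot,\omega')$, $j\in\N$, are i.i.d.\ under $\PP$ with mean $0$ and variance $V_\infty(\omega')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $\omega$. The series for $Y_j$ has independent centered terms whose variances sum to $\|Z_j(\omega)\|^2<\infty$. Every such series converges a.s.\ (Kolmogorov's criterion, see Section 2.5 in \cite{Durrett}). With $z:=\sum_ja_jZ_j(\omega)$, it follows that $\sum_ja_jY_j$ is the $\PP'$-a.s.\ limit of $\sum_{k\le m}\langle z,e_k\rangle N_k$ as $m\to\infty$. These sums are centered normal with variances $\sum_{k\le m}\langle z,e_k\rangle^2\to\|z\|^2$. Passing to the limit in their characteristic functions gives (a).

(b) For fixed $\omega'$, each $Y_j$ is the same Borel function of $Z_j$, so the $Y_j$ are i.i.d. By the convergence just shown and Fubini's theorem, for $\PP'$-almost all $\omega'$ the series for $Y_1(\cdot,\omega')$ converges $\PP$-a.s.\ and $V_\infty(\omega')<\infty$. Fix such an $\omega'$. By (\ref{assumption}) and (\ref{orthogonal}), the terms of the series are centered and orthogonal in $L^2(\PP)$, with squared norms $\lambda_kN_k(\omega')^2$. Hence the series also converges in $L^2(\PP)$, necessarily to the same limit. This limit has mean $0$ and second moment $V_\infty(\omega')$.
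\end{proof}

To return from transforms to distribution functions we use two textbook facts. Nonnegative random variables $T_n$ converge in distribution to a finite $T\ge0$ if $\E[e^{-sT_n}]\to\E[e^{-sT}]$ for all $s>0$ (Section XIII.1 in \cite{Feller}). The distribution functions then converge uniformly if that of $T$ is continuous (P\'olya's theorem). If $\Gamma\ne0$, then $F_\infty$ is continuous, because some term $\lambda_kN_k^2$ has no atoms and is independent of the others. So for $\Gamma\neq0$ and $T_n\ge0$ on any probability space,
\begin{equation}\label{laplace}
 \E[e^{-t^2T_n/2}]\to\E'[e^{-t^2V_\infty/2}]\ \text{ for all }t\in\R
 \quad\Longrightarrow\quad
 \sup_{x\in\R}|\PP(T_n\le x)-F_\infty(x)|\to0 .
\end{equation}

A first application is the null distribution of $V_n$ (Proposition 3 in \cite{Ferger}). It is needed for the test, but not for Theorem \ref{main}.

\begin{proposition}\label{null}
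If (\ref{assumption}) holds and $d_n\to\infty$, then $\sup_{x\in\R}|\PP(V_n\le x)-F_\infty(x)|\to0$.
\end{proposition}

\begin{proof}
If $\Gamma=0$, then $V_n$ and $V_\infty$ vanish a.s. Let $\Gamma\ne0$ and $S_n:=n^{-1/2}\sum_{j=1}^nZ_j$. Lemma \ref{form}, Fubini's theorem, the CLT for real i.i.d.\ variables and bounded convergence give
$$
 \E[e^{-t^2\|S_n\|^2/2}]=\E'\,\E\Big[\exp\Big(\frac{it}{\sqrt n}\sum_{j=1}^nY_j\Big)\Big]
 \to\E'[e^{-t^2V_\infty/2}].
$$
The difference $\|S_n\|^2-V_n=\tau_{d_n}(S_n)\ge0$ has mean $\E[\tau_{d_n}(Z_1)]\to0$. Since $u\mapsto e^{-t^2u/2}$ is Lipschitz on $[0,\infty)$, we may replace $\|S_n\|^2$ by $V_n$ and apply (\ref{laplace}).
\end{proof}

\section{The bootstrap when $d$ tends to infinity}

For $\omega\in\Omega$, the bootstrap statistic is the following random variable on $\Omega^*$:
$$
 W_n^*(\omega):=n\Big\|\frac1n\sum_{k=1}^n\big(X_{nI_{nk}}(\omega)-\overline X_n(\omega)\big)\Big\|_{d_n}^2 .
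$$

\begin{theorem}[Theorem 5 in \cite{Ferger}]\label{main}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ in $l^2$ with $\E[Z_1]=0$ and $\E[\|Z_1\|^2]<\infty$, and let $d_n\to\infty$. Then for $\PP$-almost all $\omega\in\Omega$,
$$
 \sup_{x\in\R}|\PP^*(W_n^*(\omega)\le x)-F_\infty(x)|\to0,\qquad n\to\infty .
$$
\end{theorem}

\begin{proof}
If $\Gamma=0$, then all $Z_j$, all $W_n^*$ and $V_\infty$ vanish a.s., and there is nothing to prove. Let $\Gamma\ne0$. By Lemma \ref{form}(b) and the Strong Law of Large Numbers (SLLN), the measurable set of pairs $(\omega,\omega')$ with
\begin{equation}\label{slln}
 \frac1n\sum_{j=1}^nY_j\to0\qquad\text{and}\qquad\frac1n\sum_{j=1}^nY_j^2\to V_\infty<\infty
\end{equation}
has $\PP\otimes\PP'$-measure one. By Fubini's theorem, for $\PP$-almost all $\omega$ the relations (\ref{slln}) hold $\PP'$-a.s. By the SLLN again, $\PP$-almost all $\omega$ also satisfy
\begin{equation}\label{tails}
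 \frac1n\sum_{j=1}^n\tau_m(Z_j)\to\E[\tau_m(Z_1)]\qquad\text{for all }m\in\N .
\end{equation}
Fix an $\omega$ with both properties and put $S_n^*:=\sum_{j=1}^nw_{nj}Z_j(\omega)$. For every $t\in\R$,
\begin{equation}\label{key}
 \E^*[e^{-t^2\|S_n^*\|^2/2}]
 =\E'\,\E^*\Big[\exp\Big(it\sum_{j=1}^nw_{nj}Y_j\Big)\Big]
 \to\E'[e^{-t^2V_\infty/2}].
\end{equation}
The equality is Lemma \ref{form}(a) with $a_j=w_{nj}$; here $\E^*$ is a finite sum and commutes with $\E'$. The convergence follows from (\ref{slln}), Lemma \ref{scalar} and bounded convergence.

It remains to discard the unobserved coordinates. By (\ref{weights}), $\|S_n^*\|^2-W_n^*=\tau_{d_n}(S_n^*)\ge0$. For fixed $m$ we have $d_n\ge m$ eventually. Applying (\ref{variance}) to each coordinate and then using (\ref{tails}), we obtain
$$
 \limsup_{n\to\infty}\E^*[\tau_{d_n}(S_n^*)]
 \le\lim_{n\to\infty}\frac1n\sum_{j=1}^n\tau_m(Z_j(\omega))=\E[\tau_m(Z_1)].
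$$
Letting $m\to\infty$ shows that the left side is zero. Since $u\mapsto e^{-t^2u/2}$ is Lipschitz on $[0,\infty)$, (\ref{key}) yields $\E^*[e^{-t^2W_n^*/2}]\to\E'[e^{-t^2V_\infty/2}]$ for all $t$. Now (\ref{laplace}) finishes the proof.
\end{proof}

Let us compare this with the two closest arguments. The method of Bickel and Freedman \cite{BickelFreedman} bounds the Mallows distance between the laws of $S_n^*$ and $S_n$ by the distance between the centered empirical measure and the law of $Z_1$. To reach Theorem \ref{main} it needs three further results in infinite dimensions: the a.s.\ convergence of empirical measures on $l^2$ in that metric, the CLT in $l^2$, and the law of the squared norm of a Gaussian element. Fern\'andez and Rivera \cite[Theorem 1]{FernandezRivera} also start from scalar limit theorems to obtain a weighted chi-square limit. They assemble these into finite-dimensional limits and then, under a tightness condition, into a limit in the Hilbert space. In our proof the single line (\ref{key}) takes the place of these steps, and $V_\infty$ needs no separate identification. Even the tail estimate serves only to pass from $\|S_n^*\|^2$ to the truncated statistic. The other methods do yield weak convergence of the vector, but neither the theorem nor the test requires it.

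Combining Theorem \ref{main} with Proposition \ref{null}, we get:

\begin{corollary}[Validity of the bootstrap]\label{valid}
If (\ref{assumption}) holds and $d_n\to\infty$, then for $\PP$-almost all $\omega\in\Omega$,
$$
 \sup_{x\in\R}|\PP^*(W_n^*(\omega)\le x)-\PP(V_n\le x)|\to0 .
$$
\end{corollary}

Data of a fixed dimension $d$ are covered as well, by appending zeros to each observation.

Finally, let $G_n^*$ be the distribution function of $W_n^*$ under $\PP^*$, and put $c_{n,\alpha}^*:=\inf\{x:G_n^*(x)\ge1-\alpha\}$. The bootstrap test rejects the hypothesis of a zero mean when $V_n>c_{n,\alpha}^*$. The next statement is Proposition 6 in \cite{Ferger}. We make explicit the condition $\Gamma\ne0$, without which the test a.s.\ never rejects.

\begin{proposition}\label{level}
If (\ref{assumption}) holds, $\Gamma\ne0$ and $d_n\to\infty$, then $\PP(V_n>c_{n,\alpha}^*)\to\alpha$ for every $\alpha\in(0,1)$.
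\end{proposition}

\begin{proof}
We have $G_n^*(c_{n,\alpha}^*-)\le1-\alpha\le G_n^*(c_{n,\alpha}^*)$, and $F_\infty$ is continuous. Theorem \ref{main} therefore gives
$$
 |F_\infty(c_{n,\alpha}^*)-(1-\alpha)|\le\sup_{x\in\R}|G_n^*(x)-F_\infty(x)|\to0\qquad\PP\text{-a.s.}
$$
By Proposition \ref{null} and Slutsky's theorem, $D_n:=F_\infty(V_n)-F_\infty(c_{n,\alpha}^*)$ converges in distribution to $F_\infty(V_\infty)-(1-\alpha)$, which is uniform on $(\alpha-1,\alpha)$. Hence both bounds in
$$
 \PP(D_n>0)\le\PP(V_n>c_{n,\alpha}^*)\le\PP(D_n\ge0)
$$
tend to $\alpha$.
\end{proof}

\end{document}
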